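# The Price of Policy Mismatch in Off-Policy Average Reward Deterministic Policy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The known finite time guarantee for off-policy deterministic policy search under the average reward criterion stops at an error floor, which grows with the mismatch between the behaviour and target policies. We remove the floor and determine what the mismatch costs instead. Suppose that target policies mix in time $\tau$, that the model is $\beta$-smooth in an $m$-dimensional action, and that the mismatch changes the transition law by order $\lambda$. From one behaviour trajectory, our algorithm makes the squared norm of the true policy gradient at most $\epsilon$ using $\tilde O(\epsilon^{-q})$ transitions, where

$$q=1+\max\left\{\frac{m+2}{2(\beta-1)},\ \frac{\log(2+\min\{\tau,1/\lambda\})}{2\log(1+1/(c\lambda\tau))}\right\}.$$

For all $\lambda\le1$ and $\tau\ge2$ we prove a lower bound with the same formula and a different constant $c$. Mismatch therefore leaves the exponent unchanged up to a threshold of order $\tau^{-1-(\beta-1)/(m+2)}$, and raises it beyond that threshold. For $\lambda\ge1/\tau$ the optimal exponent has order $\lambda\tau\log(2+1/\lambda)$. We assume neither realizability nor regularity in the state.

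## 1. Introduction

A deterministic policy does not explore, so it is usually trained on data from a noisy behaviour policy. In a continuing task the two policies have different steady state distributions. The standard off-policy update (Degris et al., 2012; Silver et al., 2014) ignores this difference and follows a surrogate gradient $\widehat{\nabla\rho}$ in place of the gradient of the average reward $\rho$.

Saxena, Khastagir, Kolathaya and Bhatnagar (2023) analysed this update with a linear critic. Their main off-policy result, Theorem 4.9, is

$$\min_{t<T}\mathbb E\|\widehat{\nabla\rho}(\theta_t)\|^2=O(T^{-2/5})+O(\varepsilon_{\rm app}^2)+O(1/M)+O(W_\theta^2).\tag{1}$$

Here $\varepsilon_{\rm app}$ is a critic error, $M$ is the batch size, and $W_\theta$ is the largest distance between the behaviour parameter and an iterate. Thus order $\epsilon^{-2.5}$ samples bring the surrogate gradient within $\epsilon$ of a floor. For discounted reward, Xiong et al. (2022) obtain $\epsilon^{-2}$, also up to additive errors. The last term of (1) remains even with a perfect critic and unlimited data. We ask whether any floor is necessary and, if not, how the mismatch enters the sample complexity.

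Our contributions are as follows.

- We construct an off-policy estimator of the true deterministic policy gradient with arbitrarily small bias (Theorem 3.2).
- We use it to reach stationarity from one Markovian trajectory, with none of the three residual terms of (1) (Theorem 4.1).
- We prove a lower bound of the same form for every learner (Theorem 4.3).
- We deduce the following description of the minimax exponent $q^*$ (Corollary 4.4).

| Mismatch | Minimax exponent $q^*$ |
|---|---|
| $\lambda\le c\,\tau^{-1-(\beta-1)/(m+2)}$ | exactly $\frac{2\beta+m}{2\beta-2}$ |
| $C\,\tau^{-1-(\beta-1)/(m+2)}\le\lambda\le1$ | strictly larger than $\frac{2\beta+m}{2\beta-2}$ |
| $\lambda=\tau^{-1-\vartheta}$ with $\vartheta>0$, $\tau\to\infty$ | tends to $\max\{\frac{2\beta+m}{2\beta-2},\,1+\frac1{2\vartheta}\}$ |
| $1/\tau\le\lambda\le1$ | $\Theta(\lambda\tau\log(2+1/\lambda))$ |

In the first row the exponent is below $2$ when $2\beta>m+4$, and it tends to $1$ as $\beta$ grows. For other parameters it can exceed $2.5$. The lower bound shows that large exponents are unavoidable if no floor is allowed.

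Our algorithm differs from that of Saxena et al., and so do our assumptions. We need smoothness in the action and exploration noise of known density that covers the target actions. We do not need critic features, eigenvalue conditions, or independent samples from a steady state.

Section 2 gives the setting, Section 3 the algorithm, and Section 4 the main results. Sections 5 and 6 discuss earlier work and open questions. All proofs are in the appendix.

## 2. Preliminaries

### 2.1 Average Reward MDPs

The MDP has a standard Borel state space $S$, action space $\mathbb R^m$, transition kernel $P$, and reward $R$ with $|R|\le1$. A deterministic policy $\pi_\theta$, $\theta\in\mathbb R^d$, induces a kernel $P_\theta$ and a reward function $r_\theta$ on $S$.

**Assumption 2.1.** There are $C_0\ge1$ and $\tau\ge2$ such that each $P_\theta$ has a stationary law $d^\theta$ with $D_{TV}(P_\theta^t(\cdot|s),d^\theta)\le C_0\kappa^t$ for all $s,t$, where $\kappa=e^{-1/\tau}$.

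This is Assumption 3.3 of Saxena et al. The objective is $\rho(\theta)=d^\theta r_\theta$, where $d^\theta f$ denotes the integral of $f$. We optimize over a closed convex set $\Theta\subseteq\mathbb R^d$.

### 2.2 Off-Policy Data

The learner observes one trajectory, started anywhere, with actions $a_t=\mu(s_t)+Wx_t$. The map $\mu$ and the scale $W>0$ are known. Each $x_t$ is drawn from a known density $b$, independently of the past. Put $y_\theta(s)=(\pi_\theta(s)-\mu(s))/W$.

**Assumption 2.2.** The density $b$ is bounded, has a finite first moment, and is bounded away from zero on $\{\|x\|\le2\}$. Also $\|y_\theta(s)\|\le1$ for all $\theta\in\Theta$ and $s\in S$.

Gaussian noise qualifies. If $\pi_\theta$ is $L_\pi$-Lipschitz in $\theta$ and $\Theta$ is the ball of radius $W_\theta$ about the behaviour parameter, one can take $W=L_\pi W_\theta$. Bounded policies allow $\Theta=\mathbb R^d$.

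From now on we index actions by $x$. Thus $R(s,x)$ is the reward, and $Pf(s,x)$ the mean of $f$ at the next state, under the action $\mu(s)+Wx$. Fix an integer $\beta\ge2$. Let $\mathcal H(L)$ be the set of bounded functions $\varphi:\mathbb R^m\to\mathbb R$ whose derivatives of orders $0,\dots,\beta-1$ are $L$-Lipschitz.

**Assumption 2.3.** For all $s$ and all measurable $f:S\to[-1,1]$, we have $Pf(s,\cdot)\in\mathcal H(\lambda)$ and $R(s,\cdot)\in\mathcal H(1)$.

This is smoothness in total variation, as in Kallus and Uehara (2020). If the transition law has smoothness constant $L$ in the original action variable and $W\le1$, then $\lambda=LW$ is valid. We therefore call $\lambda>0$ the *mismatch*.

**Assumption 2.4.** For all $s$, the map $\theta\mapsto y_\theta(s)$ and its Jacobian are $L_y$-Lipschitz, where $L_y\ge1$.

A constant is *structural* if it depends only on $m,\beta,b,C_0$. The constants $C',c'$ and those in $O(\cdot)$ may also depend on $\lambda,\tau,L_y$. None depends on $\epsilon$, $d$, $\theta$, $S$, or the block length $N$ introduced below.

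### 2.3 Policy Gradient Theorem

Let $V_\theta=\sum_{t\ge0}(P_\theta^tr_\theta-\rho(\theta))$ be the differential value function. Write $\partial_e$ for the derivative in $\theta$ along a unit vector $e$.

**Lemma 2.5.** There are constants $1\le G_\rho,L_J\le C'$ such that $\|\nabla\rho\|\le G_\rho$ and $\nabla\rho$ is $L_J$-Lipschitz. Moreover,

$$\partial_e\rho=d^\theta\big(\partial_er_\theta+(\partial_eP_\theta)V_\theta\big).\tag{2}$$

*Proof.* Appendix A.2.

Formula (2) is Theorem 3.1 of Saxena et al. We measure stationarity by the gradient mapping

$$\mathcal G(\theta)=L_J\big(\Pi_\Theta(\theta+\nabla\rho(\theta)/L_J)-\theta\big),$$

where $\Pi_\Theta$ is Euclidean projection. It equals $\nabla\rho(\theta)$ whenever the gradient step stays in $\Theta$, and in particular when $\Theta=\mathbb R^d$.

## 3. Proposed Average Reward Algorithm

### 3.1 Multilevel Importance Weights

A deterministic policy has no importance ratio with respect to $b$, so we replace the ratio by a series. Fix a smooth function $K$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\beta-1$. A suitable polynomial times a bump function has these properties. With $K_j(x)=2^{jm}K(2^jx)$ and $0/0=0$, define

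$$D_0(x,y)=\frac{K_0(x-y)}{b(x)}-1,\qquad D_j(x,y)=\frac{(K_j-K_{j-1})(x-y)}{b(x)}\quad(j\ge1).$$

Write $\mathbb E_b$ for the expectation over $x\sim b$.

**Lemma 3.1.** There is a structural $C_1\ge1$ such that the following hold for $\|y\|\le1$, $j\ge0$ and $\varphi\in\mathcal H(L)$.

1. $\mathbb E_bD_j=0$, $\|D_j\|_{L^2(b)}\le C_12^{jm/2}$, and $\|\nabla_yD_j\|_{L^2(b)}\le C_12^{j(m+2)/2}$.
2. $|\mathbb E_b[D_j\varphi]|\le C_1L2^{-j\beta}$, and $\mathbb E_b\varphi+\sum_j\mathbb E_b[D_j\varphi]=\varphi(y)$.
3. $\|\mathbb E_b[\varphi\nabla_yD_j]\|\le C_1L2^{-j(\beta-1)}$, and $\sum_j\mathbb E_b[\varphi\nabla_yD_j]=\nabla\varphi(y)$.

*Proof.* Appendix A.2.

### 3.2 Off-Policy Policy Gradient Theorem

For $c>0$ put

$$p_0=\frac{m+2}{2(\beta-1)},\qquad H=2+\min\{\tau,1/\lambda\},\qquad p(c)=\max\left\{p_0,\frac{\log H}{2\log(1+1/(c\lambda\tau))}\right\}.\tag{3}$$

The algorithm uses $p=p(\bar c)$, with the structural constant $\bar c$ of Lemma A.1. Its other parameters are

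$$C_2=4C_0C_1,\qquad \lambda_j=C_2\lambda2^{-j\beta},\qquad \xi=\frac1{272C_2\lambda\tau},\qquad \gamma=\frac{m+2}{2p},$$

$$\ell=\Big\lceil\frac1{4\tau\xi}\Big\rceil,\qquad \alpha=\frac1{4\tau\ell},\qquad n_j=\Big\lceil\frac{\log((1+\xi)2^{j\gamma})}\alpha\Big\rceil,\qquad B_j=e^{\alpha n_j}.$$

For a complex variable $u$ with $|u|\le e^\alpha$, define level weights and a discount factor by

$$z_j(u)=1-(1-u^{n_j})\Big(1-\frac{u^{n_j}}{B_j^2}\Big),\qquad w(u)=u^\ell\exp\Big(2\sum_{j\ge0}\lambda_j\frac{u^{n_j}-1}{B_j}\Big).\tag{4}$$

All of these vanish at $u=0$ and equal $1$ at $u=1$. The formal ratio $1+\sum_jz_j(u)D_j$ thus represents the behaviour policy at $u=0$ and the deterministic target at $u=1$.

Take a block $(s_t,x_t,R_t)_{t=0}^N$ of consecutive observations, and let $\mathcal J=\{j:n_j\le N\}$. Define

$$\omega_t(u)=1+\sum_{j\in\mathcal J}z_j(u)D_j(x_t,y_\theta(s_t)),\qquad \hat V_\theta(u)=(1-w(u))\sum_{t=0}^Nw(u)^tR_t\prod_{i=0}^t\omega_i(u).$$

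Let $\mathcal S_NF$ be the sum of the Taylor coefficients of $F$ at $0$ of degrees $0,\dots,N$. Our estimator is

$$\hat g_N(\theta)=\mathcal S_N\nabla_\theta\hat V_\theta.\tag{5}$$

It is a real vector. Truncated power series arithmetic computes it in a number of operations polynomial in $N$ and $d$.

**Theorem 3.2.** There is a constant $C_\star\le C'$ such that, for all $\theta\in\Theta$, $s_0\in S$ and $N\ge1$,

$$\big\|\mathbb E[\hat g_N(\theta)\mid s_0]-\nabla\rho(\theta)\big\|\le C_\star Ne^{-\alpha N},\qquad \mathbb E\big[\|\hat g_N(\theta)\|^2\mid s_0\big]^{1/2}\le C_\star Ne^{p\alpha N}.$$

*Proof.* Appendix A.2.

The proof bounds the mean on the circle $|u|=e^\alpha$ and the second moment on the circle $|u|=e^{-p\alpha}$. Both bounds hold from every initial state, so the behaviour chain need not mix.

### 3.3 Off-Policy Alternatives

Two simpler constructions help to explain the form of (4). This discussion is not used in the proofs.

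1. One could use a single kernel at every step. The bandwidth must be a power of $\epsilon$, and about $\tau\log(1/\epsilon)$ ratios must be multiplied. The resulting variance bound is superpolynomial in $1/\epsilon$.
2. One could expand $\rho$ in powers of the difference between the target and behaviour kernels. The usual bound on the $k$th term has order $(C\lambda\tau)^k$, which gives nothing when $\lambda\tau$ is large.

In (4), $|1-z_j|$ agrees on the outer circle with the real part of a polynomial in $u$. The exponential factor in $w$ cancels the nonconstant part of that real part exactly. This cancellation lets one estimator handle every value of $\lambda\tau$.

### 3.4 Actor-Critic Update Rule

Split the trajectory into $n_g$ consecutive groups, each with $n$ blocks of length $N+1$. The same stored data are used at every iteration.

At a parameter $\theta$, the critic averages (5) within each group. For each average it finds the smallest closed ball centred there that contains more than half of the averages. It returns the centre $\tilde g(\theta)$ of the smallest of these balls. This is the robust selection rule of Nemirovski and Yudin (1983); see also Hsu and Sabato (2016).

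The actor update is

$$\theta_{k+1}=\Pi_\Theta\Big(\operatorname{round}\big(\theta_k+\tilde g(\theta_k)/L_J\big)\Big),\tag{6}$$

where rounding is to the nearest point of a fine grid. Rounding lets a finite union bound justify the reuse of data. Appendix B states the complete procedure as Algorithm 1.

## 4. Convergence Analysis

### 4.1 Finite Time Analysis

**Theorem 4.1.** Let Assumptions 2.1–2.4 hold, and let $p=p(\bar c)$. For every $\epsilon\in(0,1/2)$, Algorithm 1 returns $\hat\theta$ with

$$\mathbb E\|\mathcal G(\hat\theta)\|^2\le\epsilon$$

from a single behaviour trajectory of length

$$T=O\big(d\,\epsilon^{-1-p}\log^{2p+4}(1/\epsilon)\big).$$

*Proof.* Appendix A.3.

To compare with (1), fix any floor $\epsilon_0>0$. Run the algorithm at accuracy $\epsilon_0$ if $T$ is large enough, and return $\theta_0$ otherwise. This gives $\mathbb E\|\mathcal G\|^2\le\epsilon_0+O(d/T)$ for all $T$, with a constant depending on $\epsilon_0$.

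The floor can also be removed under Lipschitz continuity in the action. For this we assume smoothness of the objective directly, as the proofs of Saxena et al. do.

**Proposition 4.2.** Suppose that the assumptions hold with $\beta=1$ and $\Theta=\mathbb R^d$, and that $\nabla\rho$ is $L_J$-Lipschitz. Define $p=p(\bar c)$ by (3) with $p_0=m+2$. Then $\mathbb E\|\nabla\rho(\hat\theta)\|^2\le\epsilon$ is attainable with $\tilde O(d\,(d/\epsilon)^{2+2p})$ transitions, with constants that may also depend on $L_J$.

*Proof.* Appendix A.3.

We do not claim that Proposition 4.2 is optimal.

### 4.2 Lower Bound

**Theorem 4.3.** There is a structural $\underline c>0$ with the following property. Let $\lambda\in(0,1]$, $\tau\ge2$, and let $\epsilon$ be sufficiently small. There are a state space, a policy class with $\Theta=\mathbb R$ and $\mu=\pi_0$, and a finite family of MDPs satisfying Assumptions 2.1–2.4, such that every learner that observes

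$$T\le c'\epsilon^{-1-p(\underline c)}$$

behaviour transitions has $\mathbb E|\rho'(\hat\theta)|^2>\epsilon$ on some member of the family. This holds even if the reward function is known.

*Proof.* Appendix A.4.

### 4.3 The Minimax Exponent

Fix $d$ and the constants in the assumptions. Let $T^*(\epsilon)$ be the least trajectory length that allows $\mathbb E\|\mathcal G(\hat\theta)\|^2\le\epsilon$, in the worst case over state spaces, policy classes and MDPs. Put

$$q^*=\limsup_{\epsilon\to0}\frac{\log T^*(\epsilon)}{\log(1/\epsilon)}.$$

**Corollary 4.4.** For $\lambda\in(0,1]$ and $\tau\ge2$,

$$1+p(\underline c)\le q^*\le1+p(\bar c).$$

With $\lambda^*=\tau^{-1-(\beta-1)/(m+2)}$, the following hold with structural constants.

1. If $\lambda\le c\lambda^*$, then $q^*=(2\beta+m)/(2\beta-2)$. If $\lambda\ge C\lambda^*$, then $q^*$ is strictly larger.
2. If $\lambda=\tau^{-1-\vartheta}$ with $\vartheta>0$ fixed, then $q^*\to1+\max\{p_0,1/(2\vartheta)\}$ as $\tau\to\infty$.
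3. If $\lambda\ge1/\tau$, then $q^*=\Theta(\lambda\tau\log(2+1/\lambda))$.

*Proof.* Appendix A.5.

The threshold $\lambda^*$ is polynomially smaller than $1/\tau$, the scale at which mismatch can change the steady state by a constant amount. Mismatch can therefore slow learning while the two steady states are still very close.

## 5. Related Work

Silver et al. (2014) introduced the deterministic policy gradient. The closest finite time results are those of Xiong et al. (2022) and Saxena et al. (2023), discussed in Section 1. For stochastic policies with on-policy data, Chen and Zhao (2023) obtain $\tilde O(\epsilon^{-2})$ up to a critic error. Cesani et al. (2026) and Paczolay et al. (2026) study variance-reduced policy gradient and lower bounds in episodic interaction with stochastic policies. Liu et al. (2019) correct the off-policy gradient with an estimated state density ratio.

Kallus and Zhou (2018) use kernel importance weights for continuous actions, and Kallus and Uehara (2020) extend them to finite horizon deterministic policy gradients. For $m=1$ and $\beta=3$ the latter obtain mean squared error $n^{-4/7}$ from $n$ episodes, provided that density ratios, Q-functions and their gradients are estimated accurately enough. Below our threshold we attain the corresponding exponent $7/4$ in a continuing task without such estimates. The exponent $1+p_0$ itself is the classical one for estimating a derivative at a point (Stone, 1980).

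Hu and Wager (2023) show that mixing can enter the minimax exponent of off-policy evaluation. They treat partially observed models with finitely many actions and importance ratios at most $e^\zeta$, and obtain the exponent $1+\tau\zeta/2$. That bound does not use the size of the effect of actions on transitions. Farias et al. (2022) do use it, through a Taylor expansion about the behaviour policy, and Tang et al. (2020) give a related expansion. To our knowledge, the joint dependence on $\lambda$ and $\tau$ in (3), the threshold $\lambda^*$, and the construction (4) are new.

Several of our tools are borrowed. The form of $\hat V$ is per-decision importance sampling (Precup et al., 2000). Truncating products of multilevel differences by total level is the idea of Smolyak (1963). Polyanskiy et al. (2017) derive minimax exponents by complex analysis in a different problem. Hiding labels in a random partition of a large state space follows Foster et al. (2022).

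## 6. Conclusion and Future Work

With covering exploration noise, policy mismatch need not cause an error floor. Its cost appears in the sample exponent, through (3).

Several questions remain. The constants $\underline c$ and $\bar c$ differ, so above the threshold we do not obtain the exact exponent at a fixed pair $(\lambda,\tau)$. The algorithm needs the constants in the assumptions, and we have not optimized the prefactor or the dependence on $d$. Finally, the second term of (3) is shown to be necessary for smoothness in total variation. Its hard instances have transition densities of order $\log(1/\epsilon)$. We do not claim that lower bound for narrower classes defined by uniform bounds on densities, such as Assumption A.1 of Saxena et al.

## Appendix A. Lemmas and Theorems

### A.1 Conventions

Let $\mathcal B$ be the space of bounded measurable complex functions on $S$, with the supremum norm. Let $\mathcal Q=\mathcal B/\mathbb C\mathbf 1$, with norm $|f|_o=\inf_c\|f-c\mathbf 1\|_\infty$.

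An operator that maps constants to constants acts on $\mathcal Q$. An operator that annihilates constants also defines a map $\mathcal Q\to\mathcal B$, with no larger norm. A real signed kernel has the same operator norm on real and on complex functions.

Assumption 2.1 gives $|P_\theta^tf|_o\le2C_0\kappa^t|f|_o$. Hence $Z_\theta=(I-P_\theta)^{-1}$ exists on $\mathcal Q$, with norm at most $2C_0/(1-\kappa)$. The class of $V_\theta$ is $Z_\theta r_\theta$.

The function $f+(P_\theta-I)Z_\theta f$ vanishes in $\mathcal Q$, so it is constant. Integrating against $d^\theta$ identifies the constant:

$$f+(P_\theta-I)Z_\theta f=(d^\theta f)\mathbf 1.\tag{A.1}$$

### A.2 Lemmas and Theorems for Policy Gradient

**Proof of Lemma 2.5.** If $\varphi\in\mathcal H(L)$, the gradient of $\theta\mapsto\varphi(y_\theta(s))$ is bounded by $LL_y$ and is $L(L_y+L_y^2)$-Lipschitz. These bounds are uniform in $s$ and $\varphi$. So $r_\theta$ and $P_\theta$ are differentiable in norm, with bounded Lipschitz derivatives.

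The same holds for $Z_\theta$, since it is uniformly bounded and $\partial_eZ_\theta=Z_\theta(\partial_eP_\theta)Z_\theta$. By (A.1) with $f=r_\theta$, it holds for $\rho$, and

$$(\partial_e\rho)\mathbf 1=\partial_er_\theta+(\partial_eP_\theta)Z_\theta r_\theta+(P_\theta-I)\partial_e(Z_\theta r_\theta).$$

Integration against $d^\theta$ removes the last term and gives (2). ∎

**Proof of Lemma 3.1.** Each $K_j(\cdot-y)$ has integral one and is supported where $b$ is bounded below. Scaling gives $\|K_j\|_2=2^{jm/2}\|K\|_2$ and $\|\nabla K_j\|_2=2^{j(m+2)/2}\|\nabla K\|_2$. This proves part 1.

Put $\varphi_j(y)=\int K(x)\varphi(y+2^{-j}x)\,dx$. Taylor's theorem and the vanishing moments give, with a structural $C$,

$$|\varphi_j-\varphi|\le CL2^{-j\beta},\qquad\|\nabla\varphi_j-\nabla\varphi\|\le CL2^{-j(\beta-1)}.$$

For $j\ge1$ we have $\mathbb E_b[D_j\varphi]=\varphi_j(y)-\varphi_{j-1}(y)$. For $j=0$ we have $\mathbb E_b[D_0\varphi]=\varphi_0(y)-\mathbb E_b\varphi$. Both identities can be differentiated in $y$. Also $|\varphi(y)-\mathbb E_b\varphi|\le L(1+\mathbb E_b\|x\|)$ and $\|\nabla\varphi\|\le L$. The bounds in parts 2 and 3 follow, and the sums telescope. ∎

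**Lemma A.1 (parameters).** There is a structural $\bar c$ such that $p=p(\bar c)$ satisfies

$$\gamma\le\xi,\qquad p(1+\xi)^{2p}\ge144C_1^2\tau.\tag{A.2}$$

*Proof.* Take $\bar c=272C_2A$, where $A\ge4$ is a large structural constant. Put $Y=1/(\bar c\lambda\tau)=\xi/A$. By (3), $(1+Y)^{2p}\ge H\ge2$, and hence $2pY\ge\log2$.

It follows that $2p\xi\ge A\log2\ge m+2$ for large $A$, which is the first claim. It also follows that $p\ge\lambda\tau$. Together with $p\ge p_0$, this gives $\tau/p\le H\max\{1,1/p_0\}$.

It remains to show that $(1+AY)^{2p}/H$ tends to infinity with $A$, uniformly in $\lambda$ and $\tau$. If $Y\ge A^{-1/2}$, then $1+AY\ge\sqrt A(1+Y)$, so the ratio is at least $A^{p_0}$. If $Y<A^{-1/2}$, concavity gives

$$\log(1+AY)\ge Y\sqrt A\log(1+\sqrt A)\ge\sqrt A\log(1+Y).$$

The ratio is then at least $H^{\sqrt A-1}\ge2^{\sqrt A-1}$. ∎

The definitions give $\alpha\le\min\{\xi,1/8\}$, $n_j\ge1$, $\gamma\le\beta-1$ and $|\mathcal J|\le C'N$. They also give

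$$(1+\xi)2^{j\gamma}\le B_j\le e^\alpha(1+\xi)2^{j\gamma},\qquad |z_j(u)|\le3|u|^{n_j}\quad\text{for }|u|\le e^\alpha.\tag{A.3}$$

Fix $\theta\in\Theta$ and define

$$\Delta_jf(s)=\mathbb E_b[D_j(x,y_\theta(s))Pf(s,x)],\qquad r_j(s)=\mathbb E_b[D_j(x,y_\theta(s))R(s,x)].$$

Define $\dot\Delta_j$ and $\dot r_j$ in the same way, with $\partial_e[D_j(x,y_\theta(s))]$ in place of $D_j$. By Lemma 3.1, $\Delta_j$ and $\dot\Delta_j$ annihilate constants, and

$$\|\Delta_j\|\le C_1\lambda2^{-j\beta},\qquad\|r_j\|_\infty\le C_12^{-j\beta},\qquad\|\dot\Delta_j\|+\|\dot r_j\|_\infty\le C'2^{-j(\beta-1)}.\tag{A.4}$$

Moreover, $\sum_j\dot\Delta_j=\partial_eP_\theta$ and $\sum_j\dot r_j=\partial_er_\theta$. Let $P_b$ and $r_b$ be the kernel and mean reward of the behaviour policy, and put

$$\mathsf P(u)=P_b+\sum_{j\ge0}z_j(u)\Delta_j=P_\theta-\sum_{j\ge0}(1-z_j(u))\Delta_j,\qquad\mathsf r(u)=r_b+\sum_{j\ge0}z_j(u)r_j.$$

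By (A.3) and (A.4), these series and the one defining $w$ converge uniformly on $|u|\le e^\alpha$. Thus $\mathsf P$, $\mathsf r$ and $w$ are analytic inside this disc, and continuous and bounded by $C'$ on it.

**Lemma A.2 (stability).** For $|u|\le e^\alpha$, the inverse $\mathsf Z(u)=(I-w(u)\mathsf P(u))^{-1}$ exists on $\mathcal Q$ and has norm at most $C'$. It is analytic in the open disc.

*Proof.* Define the norm $|f|_*=\sup_{t\ge0}\kappa^{-t}|P_\theta^tf|_o$. It satisfies $|f|_o\le|f|_*\le2C_0|f|_o$. In the induced operator norm, $\|P_\theta\|_*\le\kappa$. Since $\kappa>1/2$, we also have $\|\Delta_j\|_*\le2C_0\|\Delta_j\|\le\kappa\lambda_j$.

Let $|u|=e^\alpha$ and $v_j=u^{n_j}$, so that $|v_j|=B_j$. Then $|1-v_j/B_j^2|=|1-v_j|/B_j$, and therefore

$$|1-z_j(u)|=\frac{|1-v_j|^2}{B_j}=\frac{1+B_j^2-2\operatorname{Re}v_j}{B_j}.$$

It follows that

$$\|\mathsf P(u)\|_*\le\kappa\exp\Big(\sum_j\lambda_j\frac{1+B_j^2-2\operatorname{Re}v_j}{B_j}\Big),\qquad|w(u)|=e^{1/(4\tau)}\exp\Big(\sum_j\lambda_j\frac{2\operatorname{Re}v_j-2}{B_j}\Big).$$

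The terms in $\operatorname{Re}v_j$ cancel in the product, which leaves

$$\|w(u)\mathsf P(u)\|_*\le\exp\Big(-\frac3{4\tau}+\sum_j\lambda_j(B_j-B_j^{-1})\Big).$$

By (A.3) and the inequality $e^t-1\le te^t$,

$$B_j-B_j^{-1}\le2(B_j-1)\le4\cdot2^{j\gamma}(\xi+\alpha+j\gamma)\le4\cdot2^{j\gamma}(2+j)\xi.$$

Since $\gamma\le\beta-1/2$,

$$\sum_j\lambda_j(B_j-B_j^{-1})\le4C_2\lambda\xi\sum_{j\ge0}(2+j)2^{-j/2}\le68C_2\lambda\xi=\frac1{4\tau}.$$

So $\|w\mathsf P\|_*\le e^{-1/(2\tau)}$ on the circle. The maximum principle extends this bound to the disc. The Neumann series for $\mathsf Z$ therefore converges uniformly there. ∎

**Proof of Theorem 3.2.** All expectations are conditional on $s_0$. The product rule gives

$$\nabla_\theta\hat V_\theta=(1-w)\sum_{t=0}^Nw^tR_t\sum_{k=0}^t\nabla_\theta\omega_k\prod_{i\le t,\ i\ne k}\omega_i.\tag{A.5}$$

*Second moment.* Let $|u|=e^{-p\alpha}$. Then $|w|\le|u|^\ell=e^{-p/(4\tau)}$. By (A.3),

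$$|z_j|\le3(1+\xi)^{-p}2^{-j(m+2)/2}.$$

Condition on the history up to $s_i$. Each $D_j$ has mean zero, so Lemma 3.1 and (A.2) give

$$\mathbb E_b|\omega_i|^2\le1+\Big(3C_1(1+\xi)^{-p}\sum_j2^{-j}\Big)^2\le e^{p/(4\tau)},\qquad\big(\mathbb E_b\|\nabla_\theta\omega_i\|^2\big)^{1/2}\le3C_1L_y|\mathcal J|.$$

Apply these bounds to each product in (A.5), conditioning backwards in time. Minkowski's inequality yields

$$\|\nabla_\theta\hat V_\theta(u)\|_{L^2}\le6C_1L_y|\mathcal J|\sum_{t\ge0}(t+1)e^{-pt/(8\tau)}\le C'N.$$

By Cauchy's formula, the Taylor coefficient of degree $l$ has $L^2$ norm at most $C'Ne^{p\alpha l}$. Summing over $l\le N$ proves the second bound of the theorem.

*Bias.* For $|u|\le e^\alpha$ define

$$\mathsf d_u(f)=\big[f+w(\mathsf P-I)\mathsf Zf\big](s_0),\qquad F_j(u)=\mathsf d_u\big(\dot r_j+w\dot\Delta_j\mathsf Z\mathsf r\big).$$

These are well defined because $\mathsf P-I$ and $\dot\Delta_j$ annihilate constants. By Lemma A.2 and (A.4), $F_j$ is analytic in the open disc and $|F_j|\le C'2^{-j(\beta-1)}$. Since $\gamma\le\beta-1$, (A.3) gives $|z_jF_j|\le C'$.

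At $u=1$ we have $w=1$, $\mathsf P=P_\theta$ and $\mathsf r=r_\theta$. Identity (A.1) then gives $\mathsf d_1=d^\theta$. By (2),

$$\sum_{j\ge0}F_j(1)=\partial_e\rho(\theta).\tag{A.6}$$

For small $|u|$, the series $\sum_k(w\mathsf P)^k$ converges on $\mathcal B$ itself, and $\mathsf d_u(f)=(1-w)\sum_kw^k\mathsf P^kf(s_0)$. Write $\dot{\mathsf P}=\sum_{j\in\mathcal J}z_j\dot\Delta_j$ and $\dot{\mathsf r}=\sum_{j\in\mathcal J}z_j\dot r_j$. Then

$$\sum_{j\in\mathcal J}z_jF_j=(1-w)\sum_{t\ge0}w^t\Big[\mathsf P^t\dot{\mathsf r}+\sum_{k<t}\mathsf P^k\dot{\mathsf P}\mathsf P^{t-k-1}\mathsf r\Big](s_0).$$

By the Markov property, the expectation of (A.5) along $e$ is the same expression with two truncations. The sum over $t$ stops at $N$, and the levels $j\notin\mathcal J$ are omitted from $\mathsf P$ and $\mathsf r$. Every omitted term is divisible by $u^{N+1}$, since $w(0)=0$ and $z_j$ is divisible by $u^{n_j}$. Hence

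$$\langle e,\mathbb E\hat g_N\rangle=\sum_{j\in\mathcal J}\mathcal S_N(z_jF_j).$$

Cauchy's estimate bounds the coefficient of degree $l$ of $z_jF_j$ by $C'e^{-\alpha l}$. Since $z_j(1)=1$,

$$|\mathcal S_N(z_jF_j)-F_j(1)|\le C'e^{-\alpha N}.$$

Let $j_0$ be the first index outside $\mathcal J$. Then $e^{\alpha N}<B_{j_0}\le C'2^{j_0(\beta-1)}$, so $\sum_{j\ge j_0}|F_j(1)|\le C'e^{-\alpha N}$. With (A.6), the bias along $e$ is at most $C'(|\mathcal J|+1)e^{-\alpha N}$. Taking the supremum over unit vectors $e$ proves the first bound. ∎

### A.3 Finite Time Analysis

Put $\zeta=\sqrt{\epsilon/480}$ and $I_\epsilon=\lceil48L_J/\epsilon\rceil$. The grid in (6) is $\frac{\zeta}{L_J\sqrt d}\mathbb Z^d$.

**Lemma A.3 (actor error).** Suppose that, for every $\theta\in\Theta$ and every initial state, a block estimator of $\nabla\rho(\theta)$ has bias at most $\zeta/2$ and second moment at most $v^2$. Use it in Section 3.4 with

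$$n=\Big\lceil\frac{36v^2}{\zeta^2}\Big\rceil,\qquad n_g=\Big\lceil\frac{\log(3G_\rho^2Q/\epsilon)}{\log(3/2)}\Big\rceil,\qquad Q=1+\big(5I_\epsilon(G_\rho/\zeta+5)\big)^d.$$

Then a uniformly chosen iterate $\hat\theta\in\{\theta_0,\dots,\theta_{I_\epsilon-1}\}$ satisfies $\mathbb E\|\mathcal G(\hat\theta)\|^2\le\epsilon$.

*Proof.* *Step 1: a fixed parameter.* The centred block estimates are martingale differences. Conditional on the past, their average over a group has second moment at most $v^2/n\le\zeta^2/36$. The group average is therefore farther than $\zeta$ from $\nabla\rho(\theta)$ with conditional probability at most $1/9$.

The probability that this happens for at least half of the groups is at most $2^{n_g}9^{-n_g/2}=(2/3)^{n_g}$. Otherwise the selected ball has radius at most $2\zeta$ and contains an accurate average. In that case $\|\tilde g(\theta)-\nabla\rho(\theta)\|\le3\zeta$.

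*Step 2: all iterates.* Let $\mathcal N$ consist of $\theta_0$ and the projections onto $\Theta$ of the grid points within distance $I_\epsilon(G_\rho+4\zeta)/L_J$ of $\theta_0$. The unit ball has volume at most $(5/\sqrt d)^d$. Comparing volumes of grid cells gives $|\mathcal N|\le Q$. So the conclusion of Step 1 holds on all of $\mathcal N$, except with probability at most $\epsilon/(3G_\rho^2)$.

Work on this event, and suppose that $\theta_k\in\mathcal N$. Rounding moves a point by at most $\zeta/(2L_J)$. The rounded point in (6) is therefore $\theta_k+g_k/L_J$, with $\|g_k-\nabla\rho(\theta_k)\|\le4\zeta$. Projection is nonexpansive, so induction gives $\theta_k\in\mathcal N$ and $\|\theta_k-\theta_0\|\le k(G_\rho+4\zeta)/L_J$ for all $k\le I_\epsilon$.

*Step 3: ascent.* Let $\delta_k=\theta_{k+1}-\theta_k$. The projection inequality gives $\langle g_k,\delta_k\rangle\ge L_J\|\delta_k\|^2$. By smoothness,

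$$\rho(\theta_{k+1})-\rho(\theta_k)\ge\frac{L_J}2\|\delta_k\|^2-4\zeta\|\delta_k\|\ge\frac{L_J}4\|\delta_k\|^2-\frac{16\zeta^2}{L_J}.$$

Also $\|\mathcal G(\theta_k)\|\le L_J\|\delta_k\|+4\zeta$. Summing over $k$ and using $|\rho|\le1$ gives

$$\frac1{I_\epsilon}\sum_{k<I_\epsilon}\|\mathcal G(\theta_k)\|^2\le\frac{16L_J}{I_\epsilon}+160\zeta^2\le\frac{2\epsilon}3.$$

Since $\|\mathcal G\|\le G_\rho$ on $\Theta$, the failure event adds at most $\epsilon/3$ to the expectation. ∎

**Proof of Theorem 4.1.** Let $N\ge1$ be the least integer with $C_\star Ne^{-\alpha N}\le\zeta/2$. Then $N=O(\log(1/\epsilon))$, and minimality gives $e^{\alpha N}=O(N/\zeta)$.

By Theorem 3.2, Lemma A.3 applies with $v=C_\star Ne^{p\alpha N}$. This gives $n=O(\epsilon^{-1-p}N^{2+2p})$ and $n_g=O(d\log(1/\epsilon))$. The trajectory length is $n_gn(N+1)$, which has the stated order. ∎

**Proof of Proposition 4.2.** Now $\gamma\le1/2=\beta-1/2$. Parts 1 and 2 of Lemma 3.1, Lemma A.1 and Lemma A.2 hold with the same proofs. Also $\|\nabla\rho\|^2\le4L_J$, because $|\rho|\le1$.

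Consider the value estimate $\mathcal S_N\hat V_\theta$. As in the proof of Theorem 3.2, $\mathbb E\hat V_\theta$ agrees through degree $N$ with $\mathsf d_u(\mathsf r)$. That function is bounded by $C'$ on $|u|\le e^\alpha$ and equals $\rho(\theta)$ at $u=1$. The bias is therefore at most $C'e^{-\alpha N}$. The second moment argument, with no differentiated factor, bounds the $L^2$ norm by $C'e^{p\alpha N}$.

Take forward differences in each coordinate, with step $e^{-\alpha N/2}$. The resulting gradient estimate has bias at most $C'\sqrt d\,e^{-\alpha N/2}$ and $L^2$ norm at most $C'\sqrt d\,e^{(p+1/2)\alpha N}$. Choose $e^{\alpha N}$ of order $d/\epsilon$, large enough that the bias is at most $\zeta/2$. Lemma A.3 then applies with $n=O((d/\epsilon)^{2+2p})$. ∎

### A.4 Lower Bound

We use two standard facts. Let $\mathbb P_+$ and $\mathbb P_-$ be laws of the data, each a mixture over MDPs that share the objective $\rho_+$ or $\rho_-$, respectively.

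**(T1)** Suppose that $D_{TV}(\mathbb P_+,\mathbb P_-)\le1/2$ and that $\rho_+'(\theta)^2+\rho_-'(\theta)^2\ge\Gamma$ for all $\theta$. Then every learner has $\mathbb E\rho'(\hat\theta)^2\ge\Gamma/4$ on one of the MDPs. To see this, integrate the inequality against $\min\{\mathbb P_+,\mathbb P_-\}$, which has mass at least $1/2$.

**(T2)** Two random signs with means $U$ and $-U$ have Hellinger affinity $\sqrt{1-U^2}\ge1-U^2$. If each of $T$ successive observations has conditional affinity at least $1-h$, the joint affinity is at least $1-Th$. The total variation distance is then at most $\sqrt{2Th}$.

Both constructions contain three *visible* states $o,+,-$, and both start at $o$. We take $\mu=0$ and

$$y_\theta(o)=\tfrac12(\cos\theta-1)e_1,\qquad y_\theta(\pm)=\tfrac12\sin\theta\,e_1,$$

with $y_\theta=0$ at any other state. Fix a smooth $\psi:\mathbb R\to[-1,1]$ whose derivatives of orders $1,\dots,\beta$ are bounded by one, and which equals $c_\psi t$ on $[-1,1]$ for some $c_\psi>0$. The two hypotheses are indexed by $\iota\in\{+1,-1\}$.

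The state spaces below are finite. Replacing each state by an interval, entered uniformly, gives equivalent examples with continuous states.

**Lemma A.4.** The conclusion of Theorem 4.3 holds for $T\le c'\epsilon^{-1-p_0}$.

*Proof.* Choose a smooth $\chi\in\mathcal H(1)$ with $|\chi|\le1$, supported in the unit ball, and equal to $c_\chi\langle x,e_1\rangle$ on the ball of radius $1/2$, where $c_\chi>0$. For $0<r\le1/2$ let $g(x)=\lambda r^\beta\chi(x/r)$. Then $g\in\mathcal H(\lambda)$.

Take $S=\{o,+,-\}$. From every state, the chain moves to $o$ with probability $1/2$ and otherwise to a sign state. The new sign has mean $0$ from $o$, and mean $\iota g(x)$ from either sign state. The rewards are $R(o,x)=\psi(\langle x,e_1\rangle)$ and $R(\pm,x)=\pm1$.

The common mass at $o$ gives mixing at rate $2^{-t}\le\kappa^t$. The other assumptions are immediate. The objective is

$$\rho_\iota(\theta)=\frac{c_\psi}4(\cos\theta-1)+\frac\iota4g\big(\tfrac12\sin\theta\,e_1\big).$$

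If $|\sin\theta|\le r$, the derivative of the second term has size $c_\chi\lambda r^{\beta-1}|\cos\theta|/8$. Otherwise the derivative of the first term has size at least $c_\psi r/4\ge c_\psi r^{\beta-1}/4$. So the inequality in (T1) holds with $\Gamma=c'r^{2\beta-2}$.

Each transition has conditional affinity at least $1-\mathbb E_bg^2\ge1-C'r^{2\beta+m}$. By (T2), the total variation distance is at most $1/2$ when $T\le c'r^{-2\beta-m}$. Choose $r$ so that $\Gamma=8\epsilon$, and note that $(2\beta+m)/(2\beta-2)=1+p_0$. ∎

For the second construction, choose a smooth compactly supported $\chi:\mathbb R^m\to[0,1]$ with $\chi(0)=1$ and $\mathbb E_b\chi\le1/2$. Put

$$g=\frac{\chi-\mathbb E_b\chi}{1-\mathbb E_b\chi}.$$

Then $|g|\le1$, $g(0)=1$, $\mathbb E_bg=0$, and $g\in\mathcal H(C_g)$ for a structural $C_g\ge6$. Set

$$\eta=1-\kappa,\qquad\nu=\lambda/C_g,\qquad\varpi=\frac{(1-2\eta)\nu}{2\eta+(1-2\eta)\nu}.$$

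Since $\tau\ge2$, we have $\eta\le1/\tau$ and $1-2\eta\ge1/5$.

**Lemma A.5.** If $p>0$ satisfies $\varpi^{-2p}\le\varpi/\nu$, then the conclusion of Theorem 4.3 holds for $T\le c'\epsilon^{-1-p}$.

*Proof.* *Step 1: construction.* Fix integers $k,M\ge1$. Add $2(k+1)M$ *hidden* states, partitioned into classes of size $M$ with labels $(i,\sigma)\in\{0,\dots,k\}\times\{\pm1\}$. The learner observes states but does not know the partition.

From every state, the chain moves to $o$ with probability $\eta$, to a sign state with probability $\eta$, and to a hidden state with probability $1-2\eta$. In a move to a sign state, the sign is $\sigma$ if the current label is $(k,\sigma)$, and is fair otherwise. In a move to a hidden state, the new state is uniform in the class whose label is chosen as follows.

- From a visible state, the new label is $(0,\iota)$.
- From $(i,\sigma)$ with $i<k$, the label is unchanged with probability $1-\nu$. It becomes $(i+1,\pm\sigma)$ with probability $\nu(1\pm g(x))/2$.
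- From $(k,\sigma)$, the label is unchanged.

The reward is $\psi(\langle x,e_1\rangle)$ at $o$, $\pm\psi(\langle x,e_1\rangle)$ at $\pm$, and zero at hidden states.

The common mass $\eta$ at $o$ gives mixing at rate $\kappa^t$. For $|f|\le1$, the part of $Pf(s,x)$ that depends on $x$ is $g(x)$ times a coefficient of size at most $\nu$. So Assumption 2.3 holds.

*Step 2: the objective.* Under $\pi_\theta$ the action at hidden states is $0$, so the label sign stays equal to $\iota$. Let $m_i$ be the stationary mass of the labels with first coordinate at least $i$. Then $m_0=1-2\eta$ and

$$m_{i+1}=(1-2\eta)\big(m_{i+1}+\nu(m_i-m_{i+1})\big).$$

Hence $m_k=\delta:=(1-2\eta)\varpi^k$. It follows that $d^\theta(o)=\eta$ and $d^\theta(+)-d^\theta(-)=\iota\eta\delta$. For every partition, therefore,

$$\rho_\iota(\theta)=\frac{c_\psi\eta}2(\cos\theta-1+\iota\delta\sin\theta).$$

The inequality in (T1) holds with $\Gamma=c_\psi^2\eta^2\delta^2/2$.

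*Step 3: information in the reduced record.* Replace every hidden state in the trajectory by one common symbol, keeping the actions and the visible states. This reduced record splits into independent, identically distributed excursions between visits to visible states. Its first $T$ transitions lie within the first $T$ excursions.

Let $L$ be the number of hidden states in an excursion, so that $\Pr(L\ge l)=(1-2\eta)^l$. Let $x_1,\dots,x_L$ be the actions taken at them. The joint law of $L$, the actions, and the event of ending at a sign state does not depend on $\iota$. Given these, a final sign has mean $\iota U$, where

$$U=\sum_{1\le t_1<\dots<t_k\le L-1}\nu^k(1-\nu)^{t_k-k}\prod_{i=1}^kg(x_{t_i}).$$

Here $t_1,\dots,t_k$ are the times at which the label advances. Since $\mathbb E_bg=0$, distinct products are orthogonal. Thus

$$\begin{aligned}
\mathbb EU^2&\le\sum_{t_1<\dots<t_k}\nu^{2k}(1-\nu)^{2(t_k-k)}(1-2\eta)^{t_k+1}\\
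&\le\nu^k\Big(\sum_{l\ge1}\nu(1-\nu)^{l-1}(1-2\eta)^l\Big)^k=(\nu\varpi)^k.
\end{aligned}$$

By (T2), the two laws of the reduced record are within total variation $1/4$ whenever $T\le T_0:=(\nu\varpi)^{-k}/32$.

*Step 4: information in the state identities.* Generate the partition from a uniform random bijection $\Phi$ that maps pairs (label, index in $\{1,\dots,M\}$) to hidden states. A hidden state visited at time $t$ can be written as $\Phi(\text{label}_t,i_t)$, where the indices $i_t$ are independent and uniform.

Take $M\ge4T_0^2$. The indices $i_1,\dots,i_T$ are distinct with probability at least $3/4$, independently of the labels and actions. Given this event and the whole path of labels and actions, the observed hidden states form a uniform sequence of distinct states. Their identities then carry no information about $\iota$. Rewards are functions of the reduced record. The two mixtures over partitions are therefore within total variation $1/4+1/4=1/2$.

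*Step 5: choice of $k$.* For small $\epsilon$, let $k\ge1$ be the largest integer with $\Gamma/4>\epsilon$. Then $\varpi^{2k}\le C'\epsilon$, and

$$32T_0=\varpi^{-2k}(\varpi/\nu)^k\ge\varpi^{-2k(1+p)}\ge c'\epsilon^{-1-p}.$$

Now apply (T1). ∎

**Proof of Theorem 4.3.** Choose a structural $A\ge2$ with $(A/2)^{2p_0}\ge33$. Put $\underline c=1/(10C_gA)$ and $p=p(\underline c)$. If $p=p_0$, Lemma A.4 applies.

Otherwise let $Y=10C_g/(\lambda\tau)$, so that $(1+AY)^{2p}=H$. We have

$$\frac\nu\varpi=\nu+\frac{2\eta}{1-2\eta}\le\nu+\frac{10}\tau,\qquad\frac1\varpi\le1+Y.$$

If $\lambda\tau\ge60$, then $\nu/\varpi\le\lambda/3$. Hence $\varpi^{-2p}\le H\le3/\lambda\le\varpi/\nu$.

If $\lambda\tau<60$, then $Y\ge1$, so $1+AY\ge(A/2)(1+Y)$. Hence

$$\varpi^{-2p}\le\frac H{33}\le\frac{\min\{\tau,1/\lambda\}}{11}\le\frac1{\lambda+10/\tau}\le\frac\varpi\nu.$$

In both cases Lemma A.5 applies. ∎

### A.5 The Minimax Exponent

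**Proof of Corollary 4.4.** The two bounds on $q^*$ follow from Theorems 4.1 and 4.3. For $d>1$, add unused coordinates to the hard instances.

*Part 1.* Note that $\lambda^*=\tau^{-1-1/(2p_0)}$. If $\lambda\le c\lambda^*$ with $c$ small, then

$$\big(1+1/(\bar c\lambda\tau)\big)^{2p_0}\ge\tau(\bar cc)^{-2p_0}\ge2\tau\ge H.$$

So $p(\bar c)=p_0$, and $q^*=1+p_0$.

Now let $\lambda\ge C\lambda^*$. Put $Y=1/(\underline c\lambda\tau)$ and $Y_0=2^{1/(2p_0)}-1$. It suffices to show that $(1+Y)^{2p_0}<H$, since then $p(\underline c)>p_0$. If $Y\le Y_0$, this follows from $H>2$. If $Y>Y_0$, then $H\ge\tau\min\{1,\underline cY_0\}$, while

$$(1+Y)^{2p_0}\le\tau\Big(\frac{1+1/Y_0}{\underline cC}\Big)^{2p_0}.$$

This is smaller than $H$ for a large structural $C$.

*Part 2.* Here $H=2+\tau$. For each fixed $c$, the fraction in (3) equals $\log(2+\tau)/(2\log(1+\tau^\vartheta/c))$, which tends to $1/(2\vartheta)$.

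*Part 3.* Here $H=2+1/\lambda$. Since $\lambda\tau\ge1$, the denominator in (3) has order $1/(\lambda\tau)$ for both constants. The additive $1$ and the term $p_0$ are absorbed, because $\lambda\tau\log H\ge\log3$. ∎

## Appendix B. Algorithm and Hyperparameters

**Algorithm 1: Off-policy deterministic policy search with multilevel weights**

*Input:* the accuracy $\epsilon$, a point $\theta_0\in\Theta$, and the constants in Assumptions 2.1–2.4.

1. Run the behaviour policy for $n_gn(N+1)$ steps and store the trajectory.
2. Split it into $n_g$ groups, each with $n$ consecutive blocks of length $N+1$.
3. For $k=0,\dots,I_\epsilon-1$:
   - compute (5) at $\theta_k$ on each block, and average within groups;
   - select $\tilde g(\theta_k)$ as in Section 3.4;
   - update the actor by (6).
4. Return an iterate chosen uniformly from $\theta_0,\dots,\theta_{I_\epsilon-1}$.

| Hyperparameter | Value |
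|---|---|
| Gradient accuracy $\zeta$ | $\sqrt{\epsilon/480}$ |
| Truncation degree $N$ | least $N\ge1$ with $C_\star Ne^{-\alpha N}\le\zeta/2$ |
| Blocks per group $n$ | $\lceil36C_\star^2N^2e^{2p\alpha N}/\zeta^2\rceil$ |
| Number of groups $n_g$ | as in Lemma A.3, of order $d\log(1/\epsilon)$ |
| Actor iterations $I_\epsilon$ | $\lceil48L_J/\epsilon\rceil$ |
| Actor step size | $1/L_J$ |
| Grid spacing | $\zeta/(L_J\sqrt d)$ |
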